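# Sharp Error Bounds for Total Variation Reconstruction from a PET Detector Ring

Claude

*Autonomous unpublished manuscript*

**Keywords:** Positron Emission Tomography, Total Variation, Aliasing, Optimal Recovery

**AMS classifications:** 41, 44, 65

## Abstract

A PET ring of $D$ equal detectors makes about $D^2/2$ measurements. That many pixel averages would determine an image of bounded intensity and bounded total variation (TV) to within $O(D^{-1})$ in $L^1$. We show that the ring does not. For noise-free angle-of-view data and a fixed convex region, the smallest worst-case $L^1$ error has exact order $D^{-6/7}$ if the region stays away from the ring, and $D^{-4/5}$ if it touches the ring. The undiscretized TV-regularized likelihood method, with a small weight and the intensity bound imposed, has the optimal order in every $L^p$, $1\le p\le2$. We also find the optimal order of linear methods, which is strictly worse for $1<p<2$.

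## 1 Introduction

A positron emission tomography (PET) scanner reduces an intensity distribution to finitely many counts, so some images remain indistinguishable however long the scan lasts. Jonsson, Huang and Chan [6] proposed total variation (TV) regularization for PET. They used the angle-of-view model of Shepp and Vardi [12] and a square region inscribed in the ring, and reconstructed $D\times D$ images from $D$ detectors. Averaging over such a pixel grid approximates an image of bounded variation to within $O(D^{-1})$ in $L^1$. The objective of this paper is to decide whether any improvement of their method can reach that accuracy from the ring data.

The answer is no. We construct two images in the inscribed square, of bounded intensity and bounded variation, that have exactly the same expected counts and are $cD^{-4/5}$ apart in $L^1$. For a convex region away from the ring the distance is $cD^{-6/7}$. Both exponents are sharp. With noise-free data and a small weight, they are attained by the continuous form of the functional in [6], minimized subject to the intensity bound. Away from the ring, non-negativity alone is enough.

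There is a large literature on sampling in tomography. Natterer [9, 10] determined the worst-case $L^2$ error on Sobolev balls. At smoothness $1/2$, which corresponds to images with edges, its order is $D^{-1/2}$. Johnstone and Silverman [5] studied the effect of binning on mean square risk, and Louis [8] described the invisible images, or ghosts, for finitely many directions. Stefanov [13, 14] showed that tomographic aliasing displaces an oscillation as well as changing its frequency, and Katsevich [7] computed the aliasing artifacts of backprojection formulas. For our image class, del Álamo and Munk [4] found the minimax $L^p$ rates, up to logarithms, for unsampled data in white noise. Linear methods are known to be suboptimal in TV denoising [11].

For the $L^1$ error of a ring we know of no earlier bounds beyond $D^{-1}$ from below, by counting dimensions, and $D^{-1/2}$ from above, by the $L^2$ theory. Our lower bound starts from the displacement effect of [13, 14]. The new point is that the displacement can be made to focus: a faint pattern covering a fixed area has the same data as a strong pattern of area $1/D$. Our upper bound combines a duality argument in the manner of [9] with the interpolation inequality of [3], which is used similarly in [4].

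The outline is as follows. Section 2 describes the model and Section 3 states the results. Section 4 explains the invisible images. Sections 5 and 6 prove the upper and lower bounds.

**Notation:** The positive constants $c,C$ depend only on the region and on $p$, and $D$ is assumed larger than such a constant. A quantity is $O(D^{-\infty})$ if it is $O(D^{-N})$ for every $N$. We write $\|f\|_p$ for the $L^p$ norm, $\langle f,g\rangle=\int f\bar g$, $f_\pm=\max(\pm f,0)$ and $|n|_1=\sum_t|n_t|$. Functions on the region are extended by zero to $\mathbf R^2=\mathbf C$.

## 2 Mathematical Formulation of the Detector Ring

The ring is the unit circle. Put $h=2\pi/D$. The points $e^{ijh}$ are the *vertices*, and the arcs between consecutive vertices are the detectors. A *grid chord* is a chord joining two vertices.

A tube $t$ is an unordered pair of detectors, possibly equal. The angle of view $P_t(x)$ is the fraction of the lines through $x$ whose ends lie in those two detectors. Thus $\sum_tP_t=1$. The expected counts from an intensity $\lambda$ are
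$$(P\lambda)_t=\int P_t(x)\lambda(x)\,dx .$$
The matrix in [6] consists of the values of $P_t$ at the pixel centers.

The region $\Omega$ is a fixed nonempty open convex subset of the unit disc. We call it *interior* if its closure misses the ring, and *touching* otherwise. The inscribed square is touching. Put $s=5/2$ in the interior case and $s=3/2$ in the touching case, and let
$$\gamma=\frac{2s+1}{2s+2}=\begin{cases}6/7&\text{(interior)},\\ 4/5&\text{(touching)}.\end{cases}$$
With $TV(\lambda)=\int_\Omega|\nabla\lambda|$, the image class is
$$\mathcal F=\{\lambda\in BV(\Omega);\ 0\le\lambda\le1,\ TV(\lambda)\le1\}.$$
Given data $n$, the continuous form of the functional in [6] is
$$L(\mu)=\alpha\int_\Omega\sqrt{|\nabla\mu|^2+\beta}+\int_\Omega\mu-\sum_tn_t\log(P\mu)_t .\tag{1}$$
The first term has its usual meaning on $BV(\Omega)$. Minimizers over $\mu\ge0$, and over $0\le\mu\le1$, exist by compactness.

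## 3 The Accuracy of Total Variation Reconstruction

We begin with a limit that applies to all methods.

**Theorem 3.1** *There is a real $f\in C_c^\infty(\Omega)$ with $Pf=0$, $|f|\le1/2$, $TV(f)\le1$ and*
$$\|f\|_p\ge cD^{-\min(\gamma,1/p)},\qquad 1\le p\le2 .$$

The images $\frac12\pm f$ belong to $\mathcal F$ and have the same data. Every method therefore has error at least $\|f\|_p$ on one of them. The same holds for the expected error under Poisson noise, at any count level.

TV regularization reaches this limit.

**Theorem 3.2** *Let $\lambda\in\mathcal F$, $n=P\lambda$, $0<\alpha\le D^{-7}$ and $0\le\beta\le1$.*

(i) *Every minimizer $\lambda^*$ of (1) over $0\le\mu\le1$ satisfies*
$$\|\lambda^*-\lambda\|_p\le CD^{-\min(\gamma,1/p)},\qquad 1\le p\le2 .$$

(ii) *If $\Omega$ is interior, every minimizer over $\mu\ge0$ satisfies $\|\lambda^*-\lambda\|_p\le CD^{-6/7}$ for $1\le p\le7/6$.*

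Finally we consider linear methods, such as filtered backprojection with a filter that does not depend on the data.

**Theorem 3.3** *Let $1\le p\le2$. The infimum of $\sup_{\lambda\in\mathcal F}\|\lambda-\mathcal AP\lambda\|_p$ over linear maps $\mathcal A$ into $L^p(\Omega)$ lies between two positive constant multiples of $D^{-(2s+1)/(2sp+2)}$.*

The exact orders of the worst-case $L^p$ error, $1\le p\le2$, are thus as follows.

| Region | All methods, attained by TV | Linear methods |
|---|---|---|
| Interior | $D^{-\min(6/7,\,1/p)}$ | $D^{-6/(5p+2)}$ |
| Touching | $D^{-\min(4/5,\,1/p)}$ | $D^{-4/(3p+2)}$ |

The two columns agree only at $p=1$ and $p=2$.

## 4 A Study of Invisible Images

We first reduce the tube data to integrals along grid chords. Let $K(x;a,b)\in[0,\pi]$ be the angle under which the chord $[e^{ia},e^{ib}]$ is seen from $x$, and put
$$\Gamma v=\Delta\big((1-|x|^2)v\big).$$

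**Lemma 4.1** *For a grid chord, $K/\pi$ is the sum of some of the $P_t$. For every chord, and every $v\in H^2$ compactly supported in the open disc,*
$$\int K(x;a,b)\,\Gamma v(x)\,dx=-2|e^{ia}-e^{ib}|\int_{[e^{ia},e^{ib}]}v\,d\ell .\tag{2}$$
*If such a $v$ has zero integral along every grid chord, then $P\Gamma v=0$.*

*Proof.* The fraction of the lines through $x$ that cross the chord is $K/\pi$. These are the lines with one end on each side of it, which proves the first statement.

For $a<b<a+2\pi$ let
$$\Theta(x;a,b)=\arg(e^{ib}-x)-\arg(e^{ia}-x)\in(0,2\pi).$$
This function is harmonic in the disc and equals $\pi$ exactly on the chord. Since $K=\pi-|\Theta-\pi|$, the distribution $\Delta K$ is the measure $-2|\nabla\Theta|\,d\ell$ on the chord. There the intersecting chords theorem gives
$$|\nabla\Theta|=\frac1{|e^{ia}-x|}+\frac1{|e^{ib}-x|}=\frac{|e^{ia}-e^{ib}|}{1-|x|^2},$$
and (2) follows.

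The last step is a standard count in integral geometry; see [1]. For an arc $S$ made of detectors, let $c_S(x)$ be the fraction of the lines through $x$ with exactly one end in $S$. It is either zero or $K/\pi$ for a grid chord. If $I\ne I'$ are detectors and $S$ is an arc between them, possibly empty, then
$$2P_{\{I,I'\}}=c_{I\cup S}+c_{S\cup I'}-c_S-c_{I\cup S\cup I'} .$$
Also $2P_{\{I,I\}}+c_I$ is the mean number of ends in $I$, which is a harmonic function $\Theta/\pi$. Since $\Gamma v$ is orthogonal to harmonic functions, (2) gives $P\Gamma v=0$. ∎

Here is an informal description of the ghost constructed in Section 6. Take a striped pattern of frequency $k\ll D$ and amplitude $1/k$ covering a fixed area. Its variation is of order one and its $L^1$ norm is of order $1/k$. We assemble it from about $\sqrt k$ thin strips, in each of which the stripes point toward a suitably placed apex.

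Each strip has the same data as a small grating of frequency $D$ at its apex. The gratings have amplitude $D^{s+1/2}k^{-s-1}$ and total area $1/D$. Their height and variation are therefore bounded when $k=D^\gamma$. In a touching region the apexes can be placed near the ring, where the factor $1-|x|^2$ in $\Gamma$ is small. This accounts for the two values of $s$.

## Conclusions

In the worst case over $\mathcal F$, a ring of $D$ equal detectors does not give the $L^1$ accuracy of a $D\times D$ pixel grid. No other prior or algorithm can improve on the order attained by TV in Theorem 3.2, while linear methods lose a power of $D$ for $1<p<2$. These statements are asymptotic, and we have not estimated the constants or optimized the range of $\alpha$. The lower bounds cover pixel-based algorithms, whereas Theorem 3.2 concerns the undiscretized functional. We do not know whether unequally spaced detectors can do better.

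## 5 Proof of the Upper Bounds

Let $Rv(\phi,\sigma)$ be the integral of $v$ over the line with normal $e^{i\phi}$ and offset $\sigma$. Sobolev norms on $S^1\times\mathbf R$ involve both variables. We use three known facts.

First, for $v$ supported in the closed unit disc and $r\ge0$ we have [10, Section II.5]
$$\|Rv\|_{H^{r+1/2}}\le C_r\|v\|_{H^r}.\tag{3}$$

Second, let $g\in C_c^\infty(\{|x|<2\})$ and $q=\frac12|\partial_\sigma|Rg$. By the inversion formula, $g(x)$ is the mean of $q$ over the lines through $x$. Moreover
$$\|q\|_{H^m}\le C\|g\|_{H^{m+1/2}},\qquad m=1,2 .\tag{4}$$
This follows from the Fourier slice theorem, since $\partial_\phi$ corresponds to the angular derivative of $g$. Such $g$ suffice for estimating negative Sobolev norms of functions on $\Omega$ by duality.

Third, for $f\in BV(\Omega)$,
$$\|f\|_{1/\gamma}^{\,s+1}\le C\big(TV(f)+\|f\|_1\big)^s\|f\|_{H^{-s}} .\tag{5}$$
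Indeed, the interpolation theorem of Cohen, Dahmen, Daubechies and DeVore [3], applied on $\mathbf R^2$ to $H^{-s}=B^{-s}_{2,2}$ and $BV$, gives
$$\|f\|_{B^0_{1/\gamma,1/\gamma}}\le C\|f\|_{H^{-s}}^{1/(s+1)}\|f\|_{BV}^{s/(s+1)} .$$
This Besov space embeds in $L^{1/\gamma}$ because $1<1/\gamma<2$. Extension by zero is bounded on $BV(\Omega)$ because $\Omega$ is convex.

**Lemma 5.1** *For real $f\in L^2(\Omega)$,*
$$\|f\|_{H^{-3/2}}\le C\big(D^{-3/2}\|f\|_2+D^{3/2}|Pf|_1\big).$$

*Proof.* Parametrize the oriented lines meeting the disc by their ends, $0\le a<2\pi$ and $a<b<a+2\pi$. Then
$$\phi=\tfrac{a+b}2,\qquad\sigma=\cos\tfrac{b-a}2,\qquad d\phi\,d\sigma=\tfrac12\sin\tfrac{b-a}2\,da\,db .$$
The grid of step $h$ cuts this domain into squares and triangles, each of measure at least $ch^3$. A tube consists of two cells, one for each orientation, and the integral of $Rf$ over either is $\pi(Pf)_t$. Let $\Pi$ be the averaging operator on the cells, in $L^2(d\phi\,d\sigma)$. Then $\|\Pi Rf\|_2\le Ch^{-3/2}|Pf|_1$.

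On a convex set with a positive concave weight, the $L^2$ Poincaré constant is at most the diameter divided by $\pi$; see [2]. Applying this in the variables $(a,b)$ gives $\|G-\Pi G\|_2\le Ch\|G\|_{H^1}$. By interpolation, $\|G-\Pi G\|_2\le Ch^{1/2}\|G\|_{H^{1/2}}$. Now
$$2\pi\langle f,g\rangle=\langle Rf,q\rangle=\langle Rf-\Pi Rf,\,q-\Pi q\rangle+\langle\Pi Rf,q\rangle,$$
and the lemma follows from (3) and (4). ∎

Away from the ring we gain one derivative, and only the negative part of $f$ has to be controlled.

**Lemma 5.2** *If $\Omega$ is interior, then for real $f\in L^2(\Omega)$,*
$$\|f\|_{H^{-5/2}}\le C\big(D^{-5/2}\|f_-\|_2+|Pf|_1\big).$$

*Proof.* Put $Z=\|f\|_{H^{-5/2}}$ and $F(a,b)=\int f(x)K(x;a,b)\,dx$. Choose smooth functions $\zeta,\tilde\zeta$ on the $(a,b)$-torus that vanish near the diagonal, with $\zeta=1$ on the chords meeting $\overline\Omega$ and $\tilde\zeta=1$ on the support of $\zeta$.

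We first show that $Z\le C\|\tilde\zeta F\|_2$. Regard $Q=\zeta q$ as a function of $(a,b)$. Fix $x\in\Omega$ and change to the variables $\theta=\arg(e^{ia}-x)$ and $\theta'=\arg(e^{ib}-x)$. Then $Q_{ab}\,da\,db=Q_{\theta\theta'}\,d\theta\,d\theta'$, and $K=d(\theta-\theta')$, where $d$ is the distance to $2\pi\mathbf Z$. Since $d''=2\delta_0-2\delta_\pi$ and $Q$ vanishes on the diagonal,
$$\iint K(x;a,b)\,Q_{ab}\,da\,db=4\pi g(x).$$
Thus $4\pi\int fg=\iint\tilde\zeta F\,Q_{ab}$, and the claim follows from (4).

Next we show that $\|\tilde\zeta F\|_{H^{5/4}}\le C\|f\|_{H^{-5/4}}$. Let $U$ be the logarithmic potential with $\Delta U=f$. Take a smooth $\chi_0$, compactly supported in the open disc and equal to one near $\overline\Omega$, and put $v=\chi_0U/(1-|x|^2)$. Then
$$f=\Gamma v-f_0,\qquad f_0=2\nabla\chi_0\cdot\nabla U+U\Delta\chi_0 .$$
We have $v\in H^2$. By elliptic regularity, $\|v\|_{H^{3/4}}$ and each $C^m$ norm of $f_0$ are bounded by a constant times $\|f\|_{H^{-5/4}}$.

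By (2) and (3), the contribution of $\Gamma v$ to $\tilde\zeta F$ has the required bound. Apart from a constant, the contribution of $f_0$ to $F$ is the difference of the integrals of the smooth function $f_0(\Theta-\pi)$ over the two half-planes determined by the chord. It is therefore smooth off the diagonal, with the required bound on the support of $\tilde\zeta$.

At grid points $|F|\le\pi|Pf|_1$ by Lemma 4.1. Lemma A.1 now gives
$$Z\le C\big(D^{-5/4}\|f\|_{H^{-5/4}}+|Pf|_1\big).\tag{6}$$

Finally we use positivity, as in Wiener's classical argument for positive definite functions. Define norms $N_k$ by
$$N_k(f)^2=\int|\hat f(\xi)|^2e^{-|\xi|^2/k^2}d\xi=\pi k^2\iint f(x)f(y)e^{-k^2|x-y|^2/4}\,dx\,dy .$$
The second expression shows that $N_k(f_+)/k$ is non-increasing in $k$. Also $N_k(f_-)\le C\|f_-\|_2$, and $N_k(f)\le Ck^{5/2}Z$ for $k\ge1$. Hence
$$N_{2^jk}(f)\le C2^j\big(k^{5/2}Z+\|f_-\|_2\big),\qquad j\ge0 .$$
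Splitting the frequencies into $|\xi|\le k$ and dyadic annuli, we obtain
$$\|f\|_{H^{-5/4}}\le Ck^{5/4}Z+C\sum_{j\ge1}(2^jk)^{-5/4}N_{2^jk}(f)\le C\big(k^{5/4}Z+k^{-5/4}\|f_-\|_2\big).$$
Insert this in (6), with $k$ a small fixed multiple of $D$. The term containing $Z$ is absorbed by the left side. ∎

In both cases we have shown that
$$\|f\|_{H^{-s}}\le C\big(D^{-s}\|f\|_2+D^{3-s}|Pf|_1\big),\tag{7}$$
and in the interior case $\|f\|_2$ may be replaced by $\|f_-\|_2$.

*Proof of Theorem 3.2.* Put $m=P\lambda^*$ and $f=\lambda^*-\lambda$. We have
$$m_t-n_t-n_t\log(m_t/n_t)\ge(\sqrt{m_t}-\sqrt{n_t})^2,$$
where the logarithmic term is zero if $n_t=0$. Since $\int\lambda^*=\sum m_t$, the inequality $L(\lambda^*)\le L(\lambda)$ gives
$$\alpha\,TV(\lambda^*)+\sum_t(\sqrt{m_t}-\sqrt{n_t})^2\le C\alpha .$$
It follows that $TV(f)+\|f\|_1\le C$. By the Cauchy–Schwarz inequality, $|Pf|_1\le C\sqrt\alpha\le CD^{-7/2}$.

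Let $I=\int|f|^{1/\gamma}$. In case (i) we have $|f|\le1$, so $\|f\|_2^2\le I$. In case (ii) we have $f_-\le1$, so $\|f_-\|_2^2\le I$. As $\gamma(s+1)=s+\frac12$, the estimates (5) and (7) give
$$I^{s+1/2}\le C\big(D^{-s}I^{1/2}+D^{-s-1/2}\big).$$
Thus $I\le C/D$. For $p\le1/\gamma$, Hölder's inequality gives $\|f\|_p\le CD^{-\gamma}$. For $p>1/\gamma$, in case (i), we have $\|f\|_p^p\le I$. ∎

*Proof of the upper bound in Theorem 3.3.* Give $L^2(\Omega)$ the Hilbert norm
$$\|f\|_*^2=\int|\hat f(\xi)|^2\min\big(1,(1+|\xi|^2)/D^2\big)\,d\xi .$$
For $\lambda\in\mathcal F$ we have $\|\lambda-\lambda(\cdot+y)\|_p^p\le C|y|$. Taking $p=2$ and averaging over $|y|\le1/D$ gives $\|\lambda\|_*^2\le C/D$.

Let $\lambda_0$ be the function of least norm $\|\cdot\|_*$ with data $P\lambda$. It depends linearly on the data. The difference $f=\lambda-\lambda_0$ is the orthogonal projection of $\lambda$ on the kernel of $P$, so $\|f\|_*\le CD^{-1/2}$. Splitting the frequencies at $\eta D$, for a fixed $\eta\in(0,1)$, and using (7) gives
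$$\|f\|_2\le C\eta^s\|f\|_2+C\eta^{-1}\|f\|_* .$$
With $\eta$ small we get $\|f\|_2\le CD^{-1/2}$, and then $\|f\|_{H^{-s}}\le CD^{-s-1/2}$.

Let $\rho_k$ be a standard mollifier of width $1/k$, $k\ge1$. The linear reconstruction $\rho_k*\lambda_0$ has error
$$\|\lambda-\rho_k*\lambda_0\|_{L^p(\Omega)}\le Ck^{-1/p}+C\|\rho_k*f\|_2\le C\big(k^{-1/p}+k^sD^{-s-1/2}\big).$$
Take $k=D^{(s+1/2)/(s+1/p)}$. ∎

## 6 Proof of the Lower Bounds

We begin with coordinates in which the grid chords are almost equally spaced.

**Lemma 6.1** *There is $c_0\in(0,1)$ with the following property. For $0\le\omega\le c_0$ there are affine coordinates $(y_1,y_2)$ and a real function $\Psi(\tau,u)$ on $|\tau|,|u|\le c_0$, smooth in all variables including $\omega$ and independent of $D$, such that:*

(i) *$\Psi,\Psi_u,\Psi_\tau,\Psi_{\tau\tau},\Psi_{\tau u}$ vanish at the origin. For given $D$ and $\omega$, the function $e^{iD(u+\Psi)}$ takes a single value $\nu$ on all the lines $y_1=u+\tau y_2$ that contain a grid chord.*

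(ii) *The cone $|y_1|\le c_0y_2$, $0<y_2\le4$, lies in $\Omega$. In the touching case its tip lies on the ring.*

(iii) *For small $\eta$, the strips $|y_1|\le\eta$, $1\le y_2\le3$, of the systems $\omega$ and $\omega'$ are disjoint if $|\omega-\omega'|\ge C_0\eta$. Points of the two cones with the same coordinates are at least $cy_2|\omega-\omega'|$ apart.*

*Proof.* In the touching case, take $x_0\in\overline\Omega$ on the ring and a vector $e$ with $x_0+4e\in\Omega$. Put
$$x=x_0+(y_1+\omega y_2)\,ix_0+y_2e .$$
The line $y_1=u+\tau y_2$ meets the ring transversally at a point $x_0e^{i\Phi}$ near $x_0$. At that point $y_1=\Phi+O(\Phi^2)$ and $y_2=O(\Phi^2)$, so $\Psi=\Phi-u=O(u^2)$. For a grid chord the point is a vertex, and $e^{iD\Phi}=x_0^{-D}$. This proves (i). Convexity gives (ii) for small $c_0$. Changing $\omega$ to $\omega'$ shifts a point by $(\omega'-\omega)y_2\,ix_0$, which gives (iii).

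In the interior case, take $x_0\in\Omega$ with $r=|x_0|>0$ rational. Choose positive integers $m_1,m_2$ with $m_1(1-r)=m_2(1+r)$. For a small fixed $\delta_0>0$ put
$$x=e^{i\omega}\,\frac{x_0}r\Big(r+\delta_0y_2+\frac{iy_1}{m_1+m_2}\Big).$$
The line $y_1=0$ is a diameter. Let $a$ and $b$ be the counterclockwise angular displacements of the ends of $y_1=u+\tau y_2$ from $e^{i\omega}x_0/r$ and $-e^{i\omega}x_0/r$. To first order,
$$(m_1+m_2)a=u+\tau(1-r)/\delta_0,\qquad(m_1+m_2)b=-u+\tau(1+r)/\delta_0 .$$
Hence $\Phi=m_1a-m_2b$ has linear part $u$. Reflection in the diameter shows that $\Phi$ is odd in $(\tau,u)$, so $\Psi=\Phi-u$ vanishes to third order. On grid chords $a$ and $b$ are fixed modulo $h$, which proves (i).

Property (ii) holds for small $\delta_0$ and $c_0$. Property (iii) holds because changing $\omega$ is a rotation, the strips are radial, and the cones stay at distance at least $r$ from the center. ∎

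Fix $\delta>0$, on which the constants may now also depend. Let
$$D^{4/5}\le k\le D^{1-\delta},\qquad\varepsilon=k/D,\qquad M=D^{s+1/2}k^{-s}.$$
Note that $k^{-1/2}/\varepsilon=Dk^{-3/2}\le D^{-1/5}$. Fix nonzero real functions $\chi\in C_c^\infty(-1,1)$ and $\psi\in C_c^\infty(1,2)$.

In one of the coordinate systems of Lemma 6.1, and for $|z|\le k^{-1/2}$, put $X=y_1-z$, $Y=y_2-\varepsilon$ and
$$v=e^{ikX/Y}\chi(\sqrt k\,y_1)\psi(Y),\qquad g=k^{-2}\Gamma v .\tag{8}$$
This is one strip of the pattern, and $X=Y=0$ is its apex. The next lemma is the focusing step.

**Lemma 6.2** *There is $\tilde g\in C_c^\infty(\Omega)$ with $P\tilde g=Pg$ such that, uniformly in $\omega$, $z$ and $k$,*
$$|\tilde g|+D^{-1}|\nabla\tilde g|\le CM\big(1+k|X|+Dk^{-1/2}|Y|\big)^{-3}+D^{-3}.\tag{9}$$

*Proof.* We construct a function concentrated at the apex that has the same integrals as $v$ along all grid chords.

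*Step 1: the line integrals of $v$.* In the coordinates $(X,Y)$ write
$$Sv(\tau,w)=\int v(w+\tau Y,Y)\,dY .$$
With $T=\sqrt k\,\tau$ and $W=kw$ we have $Sv=e^{ik\tau}A(T,W)$, where
$$A(T,W)=\int e^{iW/Y}\chi\big(\sqrt k\,z+W/\sqrt k+TY\big)\psi(Y)\,dY .$$
For $|W|\le k$ the integrand vanishes unless $|T|\le2+|W|^{1/2}$. When $|W|\ge1$, each integration by parts in $Y$ therefore gains a factor $C|W|^{-1/2}$. The derivatives of $A$ are sums of integrals of the same form. Thus $A$ and all its derivatives decrease rapidly in $(T,W)$ on $|W|\le k$, uniformly in the parameters.

Let $\kappa(\tau,w)$ be a smooth cutoff supported in $|\tau|,|w|\le c_0/2$ and equal to one on the box $|\tau|,|w|\le c_0/4$. A line outside this box that meets the support of $v$ has distance at least $c$ from the apex. Along such a line, at unit speed,
$$|(X/Y)'|=|X'Y-XY'|/Y^2\ge c\qquad\text{for }1\le Y\le2 .$$
Derivatives of order $j$ of the amplitude in (8) are $O(k^{j/2})$. Integration by parts shows that $v$ has integral $O(D^{-\infty})$ along every line outside the box, including the lines $Y=\text{const}$.

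*Step 2: modulation.* The line $X=w+\tau Y$ is the line $y_1=u+\tau y_2$ with $u=z+w-\varepsilon\tau$. Put
$$G=\nu^{-1}e^{iD(u+\Psi(\tau,u))}\,\kappa\,Sv .$$
By Lemma 6.1(i), $G=\kappa Sv$ on grid chords. Since $k\tau+Du=Dz+Dw$, we have
$$G=e^{iDw}B(T,W),\qquad B=\nu^{-1}e^{iDz}\,\kappa\,A\,e^{iD\Psi}.$$
We claim that $B$ stays in a bounded subset of the Schwartz space.

Put $\varrho=1+|T|+|W|$. Then $|\tau|+|u|\le C\varrho k^{-1/2}$, and Lemma 6.1(i) gives
$$|\Psi_u|+|\Psi_{\tau\tau}|\le C\varrho k^{-1/2},\qquad|\Psi_\tau|\le C\varrho^2k^{-1}.$$
Acting on $\Psi$, we have $\partial_T=k^{-1/2}(\partial_\tau-\varepsilon\partial_u)$ and $\partial_W=k^{-1}\partial_u$. Also $k^{-1}\le\varepsilon k^{-1/2}$. A derivative of $D\Psi$ of positive order in $(T,W)$ is thus bounded by a sum of terms
$$Dk^{-(j+l)/2}\varepsilon^l\,|\partial_\tau^j\partial_u^l\Psi| .$$
If $j+l\ge3$, the term is bounded because $Dk^{-3/2}\le1$. If $j+l=2$ and $l\ge1$, it is bounded because $D\varepsilon=k$. The remaining cases $(j,l)=(0,1),(2,0),(1,0)$ give at most $C\varrho^2$ by the estimates above. So the derivatives of $e^{iD\Psi}$ grow at most polynomially, uniformly in the parameters, and the claim follows from Step 1.

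*Step 3: inversion.* For any Schwartz function $v_1$, the Fourier transform of $Sv_1$ in $w$ is $\hat v_1(\xi,-\tau\xi)$. Let $\hat B$ be the transform of $B$ in its second variable. Take $\kappa_0\in C_c^\infty(\frac12,\frac32)$ equal to one near $1$, and define
$$\hat v_1(\xi,\eta)=k^{-1}\hat B\Big(-\frac{\sqrt k\,\eta}{\xi},\frac{\xi-D}k\Big)\kappa_0(\xi/D).$$
The frequencies affected by $\kappa_0$ have $|\xi-D|/k\ge c/\varepsilon\ge cD^\delta$. Therefore
$$(1+|\tau|)\,|Sv_1-G|=O(D^{-\infty})$$
uniformly in $(\tau,w)$. The integrals of $v_1$ over the lines $Y=\text{const}$ vanish, since $\hat v_1(0,\eta)=0$. Together with Steps 1 and 2, this shows that $v-v_1$ has integral $O(D^{-\infty})$ along every line containing a grid chord.

Substitute $\xi=D+k\xi'$ and $\eta=Dk^{-1/2}\eta'$. Then
$$k\hat v_1=\hat B\Big(-\frac{\eta'}{1+\varepsilon\xi'},\,\xi'\Big)\kappa_0(1+\varepsilon\xi'),$$
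which is bounded in the Schwartz space of $(\xi',\eta')$. Consequently
$$v_1=Dk^{-1/2}e^{iDX}\,b\big(kX,\,Dk^{-1/2}Y\big),\tag{10}$$
with $b$ in a bounded subset of the Schwartz space.

*Step 4: exact agreement.* Multiply $v_1$ by a rescaled smooth cutoff that is supported in $|(X,Y)|\le c_0\varepsilon/4$ and equals one on the disc of half that radius. Call the result $v_2$. Where the cutoff differs from one, the argument of $b$ in (10) has size at least $c\sqrt k$. Hence all line integrals change by $O(D^{-\infty})$.

By Lemma 6.1(ii), and since $z=o(\varepsilon)$, the supports of $v$ and $v_2$ have distance at least $c\varepsilon\ge1/D$ from the complement of $\Omega$. Lemma A.2 provides $v_3\in C_c^\infty(\Omega)$, with $C^3$ norm $O(D^{-\infty})$, such that $v_2+v_3$ and $v$ have equal integrals along all grid chords. Put $\tilde g=k^{-2}\Gamma(v_2+v_3)$. Lemma 4.1 gives $P\tilde g=Pg$.

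On the support of $v_2$ we have $1-|x|^2\le C\varepsilon^{5/2-s}$. This is trivial in the interior case. In the touching case it holds because the support is within $C\varepsilon$ of the ring. Each differentiation of this factor, of the cutoff, or of (10) increases the corresponding bound by at most a factor $CD$. Since
$$k^{-2}\cdot D^2\cdot\varepsilon^{5/2-s}\cdot Dk^{-1/2}=M,$$
we obtain (9). ∎

We next record the estimates needed to add up the strips. The function $g$ is supported in a strip of area $O(k^{-1/2})$, which lies in a fixed compact subset of the open disc. On this strip $|g|\le C$, $|\nabla g|\le Ck$ and
$$g=-(1-|x|^2)\,|\nabla_x(X/Y)|^2\,v+O(k^{-1/2}).$$
Also $|\tilde g|\le C/k$ there, by (9) and $M\le D^3k^{-5/2}$. Since $\|v\|_2^2\ge ck^{-1/2}$, it follows that
$$\|g\|_1\ge ck^{-1/2},\qquad-\operatorname{Re}\langle g-\tilde g,v\rangle\ge ck^{-1/2}.\tag{11}$$

Now fix $z$ and use all the coordinate systems $\omega_j=jC_0k^{-1/2}\in[0,c_0]$. Their number is of order $\sqrt k$. Denote the resulting functions by $v_j,g_j,\tilde g_j$.

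By Lemma 6.1(iii), the strips are disjoint and the apexes $x_j$ are $c\sqrt k/D$ separated. The decaying factor in (9) is at most $C(1+Dk^{-1/2}|x-x_j|)^{-3}$, so these factors have bounded sum. Each has integral at most $C/(D\sqrt k)$. Write $\|f\|_{\mathcal F}=\|f\|_\infty+TV(f)$. For every choice of signs we obtain
$$\Big\|\sum_j\pm\tilde g_j\Big\|_{\mathcal F}\le CM,\qquad\Big\|\sum_j\pm\tilde g_j\Big\|_1\le\frac{CM}D,\qquad\Big\|\sum_j\pm g_j\Big\|_{\mathcal F}\le Ck .\tag{12}$$

*Proof of Theorem 3.1.* Take $z=0$ and $k=D^\gamma$, so that $M=k$. Put
$$f=k^{-1}\sum_j(g_j-\tilde g_j).$$
Then $Pf=0$. By (11) and (12),
$$\|f\|_{\mathcal F}\le C,\qquad\|f\|_1\ge c/k-C/D\ge cD^{-\gamma}.$$
Replace $f$ by whichever of its real and imaginary parts has the larger $L^1$ norm, and divide by a constant so that $\|f\|_{\mathcal F}\le1/2$. Hölder's inequality gives $\|f\|_p\ge cD^{-\gamma}$ for all $p\ge1$. By (5) and (7),
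$$cD^{-s-1/2}\le\|f\|_{1/\gamma}^{\,s+1}\le CD^{-s}\|f\|_2 .$$
Since $|f|\le1$, we also have $\|f\|_p^p\ge\|f\|_2^2\ge c/D$ for $p\le2$. ∎

*Proof of the lower bound in Theorem 3.3.* The case $p=2$ follows from Theorem 3.1. For $1\le p<2$ take $k=D^{(s+1/2)/(s+1/p)}$. This lies in the permitted range, and $M=k^{1/p}$.

Let $\mathcal A$ have worst-case error $e$, and put $E=\mathrm{Id}-\mathcal AP$, extended to complex functions. Splitting the real and imaginary parts of $f$ into positive and negative parts gives
$$\|Ef\|_p\le4e\|f\|_{\mathcal F}.$$

Put $N=\lfloor\sqrt k\rfloor$. For each integer $|m|<N$, perform the construction with $z=m/k$, obtaining $v_{jm},g_{jm},\tilde g_{jm}$. The operator $E$ leaves $g_{jm}-\tilde g_{jm}$ unchanged, so (11) gives
$$c\le-\operatorname{Re}\sum_j\langle Eg_{jm},v_{jm}\rangle+\Big|\sum_j\langle E\tilde g_{jm},v_{jm}\rangle\Big| .\tag{13}$$
The last sum is the mean, over all signs $\sigma_j=\pm1$, of
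$$\Big\langle E\sum_j\sigma_j\tilde g_{jm},\ \sum_j\sigma_jv_{jm}\Big\rangle .$$
By (12) and the disjointness of the strips, its modulus is at most $CeM$.

We estimate the first sum on average over $m$. Let $a_m=(1-|m|/N)/N$ and $F_N(\theta)=\sum a_me^{im\theta}$, a normalized Fejér kernel. By Bernstein's inequality, $F_N^{(l)}$ has supremum at most $N^l$ and $L^1$ norm at most $2\pi N^{l-1}$ over a period. Since $v_{jm}=v_{j0}e^{-im/Y}$, we have
$$V_{j\theta}:=\sum_ma_me^{im\theta}v_{jm}=v_{j0}\,F_N(\theta-1/Y).$$
The derivatives of $V_{j\theta}$ of order $l\le3$ thus have supremum at most $Ck^l$ and $L^1$ norm at most $Ck^{l-1}$. With $1/p+1/p'=1$, this gives
$$\|k^{-2}\Gamma V_{j\theta}\|_{\mathcal F}\le C,\qquad\|V_{j\theta}\|_{p'}\le Ck^{-1/p'}.$$
By orthogonality in $\theta$,
$$\Big|\sum_ma_m^2\langle Eg_{jm},v_{jm}\rangle\Big|=\Big|\frac1{2\pi}\int_0^{2\pi}\langle Ek^{-2}\Gamma V_{j\theta},V_{j\theta}\rangle\,d\theta\Big|\le Cek^{-1/p'}.$$

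Average (13) with the weights $a_m^2$, whose sum is of order $k^{-1/2}$. There are $O(\sqrt k)$ values of $j$, so
$$c\le Cek^{1-1/p'}+CeM\le Cek^{1/p}.$$
Hence $e\ge ck^{-1/p}=cD^{-(2s+1)/(2sp+2)}$. ∎

## A Two Results on Grids

The first result is a standard sampling inequality.

**Lemma A.1** *Let $r>1$ and let $G\in H^r$ on the two-dimensional torus. Then*
$$\|G\|_2\le C_r\Big(\max_{j,l}|G(jh,lh)|+D^{-r}\|G\|_{H^r}\Big).$$

*Proof.* For $\xi\in\mathbf Z^2\cap[-D/2,D/2)^2$, the discrete Fourier coefficient of the samples is $\sum_{m\in\mathbf Z^2}\hat G(\xi+Dm)$. These coefficients have $\ell^2$ norm at most the maximum in the statement. We have $|\xi+Dm|\ge D|m|/2$ and $\sum_{m\ne0}|m|^{-2r}<\infty$. The Cauchy–Schwarz inequality gives
$$\sum_\xi\Big(\sum_{m\ne0}|\hat G(\xi+Dm)|\Big)^2\le C_rD^{-2r}\|G\|_{H^r}^2 .$$
This bounds both the Fourier coefficients outside the box and the difference between the true and discrete coefficients inside it. ∎

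**Lemma A.2** *Attach to each grid chord $\ell$ a complex number $r_\ell$ with $|r_\ell|\le r$. Assume that each chord with $r_\ell\ne0$ contains a point at distance at least $1/D$ from the complement of $\Omega$. Then there is $v\in C_c^\infty(\Omega)$ with $\int_\ell v=r_\ell$ for all $\ell$ and $\|v\|_{C^3}\le CD^{22}r$.*

*Proof.* The normal angles of the grid chords are multiples of $\pi/D$, and their offsets have the form $\cos(j\pi/D)$. Two of their lines therefore either meet at an angle of at least $\pi/D$, or are parallel and at least $cD^{-2}$ apart.

Suppose $r_\ell\ne0$, and take the segment of $\ell$ of length $1/D$ centered at the given point. There are fewer than $D^2$ other grid chords, and the $D^{-5}$-neighborhood of each covers a length of at most $D^{-4}$ of this segment. Hence some open disc of radius $D^{-5}$, centered on the segment, lies in $\Omega$ and meets no other grid chord.

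In this disc place a rescaled bump function with integral $r_\ell$ along $\ell$. Its $C^3$ norm is at most $CD^{20}r$. Summing over $\ell$ completes the proof. ∎
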